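# The Price of Signs in Sampling for Maximum Search in Factorized Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Star sampling finds the largest entry of a rank-$R$ CP tensor with $O(s)$ samples if the factor matrices are nonnegative and that entry carries a $1/s$ share of the sum of $k$-th powers. We show that no sampler of the same form can extend this guarantee to signed factors. The form is that the factor matrices exchange a limited number of bits and then generate their coordinates of the samples separately.

Fix $k\ge2$, let $R$ be at least a suitable polylogarithm of $s$, and ignore logarithmic factors. Already for matrices, every such sampler must exchange $R^{k/4}\sqrt s$ bits or draw $R^{k/2}s$ samples. For matrices, we attain the sample bound with $R$ bits and, when $k\ge4$, the bit bound with one sample. Tensors are strictly harder. From order three on, samplers exchanging $\mathrm{poly}(R)$ bits need $R^{3k/(2\omega)-\epsilon}s$ samples when $s$ is a large enough power of $R$, where $\omega$ is the matrix multiplication exponent. The lower bounds are unconditional. They concern communication and samples, not running time.

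## 1 Introduction

A factorization model can describe far more entries than one can afford to compute. Recommendation and link prediction use only the largest of them, so it is natural to search for these directly in the factors. In the CANDECOMP/PARAFAC (CP) model, matrices $\boldsymbol A^{(n)}\in\mathbb R^{L_n\times R}$, $n\in[N]$, define the entries

$$x_{\boldsymbol i}=\sum_{r=1}^R a^{(1)}_{i_1r}\cdots a^{(N)}_{i_Nr},\qquad \boldsymbol i=(i_1,\dots,i_N).\tag{1}$$

Let $x_{\max}=\max_{\boldsymbol i}|x_{\boldsymbol i}|$. For a fixed real $k\ge2$, we call the tensor *$s$-peaked* if

$$0<\sum_{\boldsymbol i}|x_{\boldsymbol i}|^k\le s\,x_{\max}^k.\tag{2}$$

For integer $k$, the Core$^k$ method of [Lu *et al.*, 2017] summarizes each factor matrix by $R^k$ numbers. It then draws index tuples, choosing each coordinate from its own factor matrix. With nonnegative factors, $\boldsymbol i$ is drawn with probability proportional to $x_{\boldsymbol i}^k$, so $O(s)$ samples find the maximum of an $s$-peaked tensor. Standard fitting methods impose no sign constraint, however, and the guarantee does not cover their output.

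In this work, we ask how far a better sampler could close this gap. We allow an arbitrary interactive initialization of $C$ bits, followed by $Q$ samples whose coordinates are generated separately. Table 1 summarizes the results.

| Order | Result | Conditions | Theorem |
|---|---|---|---|
| $N\ge2$ | $C\gtrsim R^{k/4}\sqrt s$ or $Q\gtrsim R^{k/2}s$ | $R\ge c\log^3(sR)$ | 1 |
| $N\ge3$ | $C\gtrsim R^{k/(2\tau)}s^{1/3}$ or $Q\gtrsim R^{3k/(2\tau)}s$ | $\tau>\omega$, $R^{1/\tau}\ge c\log^3(sR)$ | 2 |
| $N\ge2$ | $C=R$, $Q=R^{(N-1)k/2}s$ suffice | none | 3(a) |
| $N\ge2$ | $C=R^{2^h}$, $Q=R^{hk/2}s$ suffice | $h=\lceil\log_2N\rceil$, $k\ge2^h$ | 3(b) |
| $N\ge2$ | $C=R^{\max(1,k/4)}\sqrt s$, $Q=1$ suffice | $N=2$ or $s\ge R^{k/2+6}$ | 4 |

Table 1: Worst-case bounds for signed factors, for fixed $N$ and $k$ and for $s\ge2$, up to logarithmic factors. Here $c$ is a sufficiently large constant.

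For matrices and $k\ge4$, the table shows a sharp threshold. Raising the initialization budget from $R$ to almost $R^{k/4}\sqrt s$ saves only logarithmic factors in the number of samples. Just above that budget, one sample is enough.

## 2 Related Work

Core$^k$ builds on diamond sampling for matrices [Ballard *et al.*, 2015]. Finding the extreme entry of a CP tensor is NP-hard when the order is part of the input [Sidiropoulos *et al.*, 2022], but this does not limit samplers at fixed order.

The closest communication results are those of [Woodruff and Zhang, 2018]. They find $\ell_k$ heavy entries in a product of two $R\times R$ integer matrices with $\tilde O(R\sqrt s)$ bits for $k\le2$. Our Theorems 1 and 4 show that, for top-entry search, this cost suffices up to $k=4$ and no further. Lewis weights [Cohen and Peng, 2015] give $\ell_k$ summaries of a single factor matrix with about $R^{k/2}$ rows, so their exponent is twice ours.

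Our matrix instance is the light bulb problem of finding a planted correlated pair. Bucketing lower bounds for it appear in [Dubiner, 2010]. Hypercontractivity gives lower bounds for data-dependent hashing with succinct hash functions [Andoni and Razenshteyn, 2016]. We use the same inequality, but permit interaction and let each list depend arbitrarily on a whole factor matrix. To handle this, we combine the information direct-sum idea of [Bar-Yossef *et al.*, 2004] with a truncation of likelihood ratios. A related communication bound for planted correlations, with the data divided differently, is in [Dagan and Shamir, 2018]. Fast matrix multiplication has been used to solve the light bulb problem [Valiant, 2015; Alman and Zhang, 2023]. Here it supplies the hard instance.

Our algorithms borrow the doubling of weights from [Clarkson, 1995], products of leverage scores from CP sampling [Larsen and Kolda, 2022], and the sketching of a product through its factors from [Pagh, 2013]. The two-mode case of Lemma 5 is a form of the standard rank bound for perturbed identity matrices [Alon, 2009].

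## 3 Lower Bounds for Signed Sampling

### 3.1 The Sampling Model

Site $n$ holds $\boldsymbol A^{(n)}$, which has at most $L$ rows and integer entries of magnitude at most $M$. The sites know the parameters, share random bits, and have unlimited computing power. They work in two stages.

1. **Initialization.** The sites write at most $C$ bits on a common board, in any number of rounds. The board and the random bits determine who writes next.
2. **Sampling.** Site $n$ outputs indices $i_n(1),\dots,i_n(Q)$ as a function of its matrix, the board and the random bits. The $\ell$-th sample is $(i_1(\ell),\dots,i_N(\ell))$.

The procedure is a *$(C,Q)$-sampler* if, on every $s$-peaked input, with probability at least $2/3$ some sample has $|x_{\boldsymbol i}|\ge x_{\max}/2$. Subsequent scoring, prefiltering and exact evaluation of the samples are free.

Constants may depend on $N$ and $k$, and $\tilde O$ also hides powers of $\log(2LRMs)$. On nonnegative inputs, Core$^k$ is an $(\tilde O(R^k),O(s))$-sampler: the sites post their $R^k$ column norms, and the shared randomness selects the compound nodes.

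### 3.2 Hard Instances

We hide one tuple of weakly correlated rows among independent random rows. Cancellation makes the other entries small, while the weakness of the correlation keeps the sites from coordinating their choices.

Let $s\ge2$ and set

$$\Lambda=\ln(2sR^k),\qquad \rho=1/\Lambda,\qquad g=\frac{\sqrt m}{8\Lambda^{3/2}},$$

where $m$ is an integer with $576\Lambda^3\le m\le R$. Thus $g\ge3$. Two uniform vectors $\boldsymbol u,\boldsymbol u'\in\{\pm1\}^m$ are *$\rho$-correlated* if the coordinate pairs are independent and $\mathbb E[u_ru'_r]=\rho$.

Site $n$ receives $D$ *items* from a finite set $\Omega_n$, each of which determines one row. In a *planted input*, a tuple $\boldsymbol J\in[D]^N$ is chosen uniformly. The items at these positions have a joint law $\mu$ with uniform marginals. All other items are independent and uniform.

**The edge instance** has $N=2$, $m=R$ and $D=\lfloor (sg^k/2)^{1/2}\rfloor$. The items are sign vectors, used directly as rows. Under $\mu$, the two items are $\rho$-correlated.

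**The triangle instance** has $N=3$ and $D=\lfloor(s/4)^{1/3}g^k\rfloor$. It uses an algorithm for multiplying $m\times m$ matrices, written as an identity

$$\kappa\operatorname{tr}(\boldsymbol{UVW})=\sum_{r=1}^R\phi^{(1)}_r(\boldsymbol U)\,\phi^{(2)}_r(\boldsymbol V)\,\phi^{(3)}_r(\boldsymbol W),\tag{3}$$

where $\kappa>0$ and the $\phi^{(n)}_r$ are integer linear forms. Items of the three sites are pairs of sign vectors $(\boldsymbol u,\boldsymbol v')$, $(\boldsymbol v,\boldsymbol w')$ and $(\boldsymbol w,\boldsymbol u')$. Their rows are obtained by applying the forms to $\boldsymbol u\boldsymbol v'^T$, $\boldsymbol v\boldsymbol w'^T$ and $\boldsymbol w\boldsymbol u'^T$. By Eq.(3), the resulting entry is

$$\kappa\langle\boldsymbol u,\boldsymbol u'\rangle\langle\boldsymbol v,\boldsymbol v'\rangle\langle\boldsymbol w,\boldsymbol w'\rangle.$$

Under $\mu$, the pairs $(\boldsymbol u,\boldsymbol u')$, $(\boldsymbol v,\boldsymbol v')$ and $(\boldsymbol w,\boldsymbol w')$ are independent, and each is $\rho$-correlated.

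In both instances, $2D\le e^\Lambda$.

### 3.3 Theoretical Analysis

We first bound the chance of sampling the planted tuple for a general $\mu$. Define

$$\Gamma=\sup\ \mathbb E_{\boldsymbol z\sim\mu}\prod_{n}F_n(z_n),$$

where each $F_n:\Omega_n\to[0,2D]$ has mean at most one under the uniform distribution.

**Lemma 1.** *A procedure with $C$ bits and $Q$ samples includes $\boldsymbol J$ among its samples with probability at most*
$$2^{N+1}C/D+\Gamma Q/D^N.$$

*Proof.* Fix the random bits, so that the initialization is a binary tree of depth at most $C$. Let $P_0$ be the distribution in which all items are independent and uniform. The inputs reaching a node $v$ form a product set. Hence the sites remain independent under $P_0(\cdot\mid v)$. Put

$$\alpha^v_{n,j}(z)=|\Omega_n|\,P_0(\text{item $j$ of site $n$ is }z\mid v).$$

These functions equal one at the root, and a bit written by site $n$ changes only those of site $n$. By Bayes' rule, a planted input satisfies

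$$\Pr(\text{reach }v,\ \text{planted items}=\boldsymbol z\mid\boldsymbol J=\boldsymbol j)=\mu(\boldsymbol z)P_0(v)\prod_n\alpha^v_{n,j_n}(z_n).\tag{4}$$

An item with value $z$ at position $(n,j)$ is *exposed* if $\alpha^v_{n,j}(z)>2$ at some node on the path taken. Let $p_{n,j}$ be the probability of this event under $P_0$.

*Few items are exposed under $P_0$.* Let $E^v_{n,j}$ be the set of values whose first exposure on the path to $v$ occurs at $v$. With $z$ uniform,

$$p_{n,j}=\sum_vP_0(v)\,\mathbb E_z\big[\alpha^v_{n,j}(z)\mathbf 1\{z\in E^v_{n,j}\}\big].\tag{5}$$

If the item and the final leaf $\Pi$ were drawn independently from their marginals, the factor $\alpha^v_{n,j}$ would disappear from Eq.(5). The same event would then have probability $p'\le p_{n,j}/2$.

Apply $\mathrm{KL}(P\|P')\ge\mathbb E_Pf-\ln\mathbb E_{P'}e^f$, with $f$ equal to $\ln2$ on this event and zero elsewhere. The mutual information between the item and $\Pi$, in bits, is at least

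$$\frac{p_{n,j}\ln2-\ln(1+p')}{\ln2}\ge\frac{p_{n,j}}4.$$

The items are independent under $P_0$, so these informations sum to at most $H(\Pi)\le C$. Therefore $\sum_{n,j}p_{n,j}\le4C$.

*Planted items are rarely exposed.* Consider the first node at which a planted item is exposed, say that of site $n$. The last bit changed only that site's factor in Eq.(4), so the other $N-1$ factors are at most two. Sum over the other planted items, using the uniform marginals of $\mu$, and apply Eq.(5). The probability that any planted item is exposed is at most

$$\frac{2^{N-1}}D\sum_{n,j}p_{n,j}\le\frac{2^{N+1}C}D.$$

*Unexposed tuples are rarely sampled.* Fix a leaf $v$ and $\ell\in[Q]$, and set

$$F_n(z)=|\Omega_n|\sum_{j:\ \alpha^v_{n,j}(z)\le2}P_0\big(i_n(\ell)=j,\ \text{item $j$ of site $n$ is }z\mid v\big).$$

Each $j$ contributes at most two, so $F_n\le2D$. The events $i_n(\ell)=j$ are disjoint, so $F_n$ has mean at most one. As in Eq.(4), the probability of reaching $v$ with no planted item exposed and with the $\ell$-th sample equal to $\boldsymbol J$ is at most

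$$D^{-N}P_0(v)\,\mathbb E_\mu\prod_nF_n(z_n)\le D^{-N}P_0(v)\Gamma.$$

Summing over $v$ and $\ell$ completes the proof. □

**Lemma 2.** *In both instances, $\Gamma\le e^N$.*

*Proof.* The two-function hypercontractive inequality [O'Donnell, 2014] states that, for $\rho$-correlated sign vectors,

$$\mathbb E[F(\boldsymbol u)G(\boldsymbol u')]\le\|F\|_{1+\rho}\|G\|_{1+\rho},$$

with norms taken under the uniform distribution. In the edge instance, apply it once. In the triangle instance, apply it to each correlated pair in turn, holding the remaining pairs fixed. Each application replaces two functions by their $(1+\rho)$-norms in the integrated variables. In both cases,

$$\mathbb E_\mu\prod_nF_n\le\prod_n\|F_n\|_{1+\rho}.$$

Finally, $\mathbb EF_n^{1+\rho}\le(2D)^\rho\le e$. □

**Lemma 3.** *With probability at least $0.99$, each instance is $s$-peaked and $\boldsymbol J$ is its only tuple with $|x_{\boldsymbol i}|\ge x_{\max}/2$.*

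*Proof.* Condition on $\boldsymbol J$. Each pair of sites gives $D^2$ inner products. The planted one has mean $\rho m$, and the others have mean zero. Let $t=4\sqrt{m\Lambda}$, so that $\rho m=2gt$. By Hoeffding's inequality, all inner products lie within $t$ of their means, except with probability at most

$$3D^2\cdot2e^{-8\Lambda}\le2e^{-6\Lambda}<0.01.$$

On this event, planted inner products are at least $gt$, and the others have magnitude at most $t$. Thus $|x_{\boldsymbol i}|\le x_{\boldsymbol J}/3$ for $\boldsymbol i\ne\boldsymbol J$.

In the edge instance, $\sum|x_{\boldsymbol i}|^k/x_{\boldsymbol J}^k\le1+D^2g^{-k}\le1+s/2\le s$.

In the triangle instance, changing one index of $\boldsymbol J$ loses two planted inner products, and changing more loses all three. Since $g^k\ge9$ and $s\ge2$, the ratio is at most

$$1+3Dg^{-2k}+D^3g^{-3k}\le1+\tfrac13(s/4)^{1/3}+s/4\le s.\qquad\square$$

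**Theorem 1.** *Let $N\ge2$, $k\ge2$, $s\ge2$, $R\ge576\Lambda^3$ and $L\ge sR^k$. Even for factor entries in $\{\pm1\}$, every $(C,Q)$-sampler satisfies*
$$C=\Omega\big(\sqrt s\,(R/\Lambda^3)^{k/4}\big)\quad\text{or}\quad Q=\Omega\big(s\,(R/\Lambda^3)^{k/2}\big).$$

*Proof.* Take an instance with $N_0\in\{2,3\}$ sites. Any further sites receive a single row of ones and are simulated by the first site. Lemmas 1–3 give

$$0.99\cdot\tfrac23\le16C/D+e^3Q/D^{N_0}.$$

Consequently,

$$C\ge D/50\quad\text{or}\quad Q\ge D^{N_0}/70.\tag{6}$$

Substitute the value of $D$ for the edge instance. □

For example, let $s=R^{2k}$ and allow the $\tilde O(R^k)$ bits of Core$^k$. Nonnegative factors need $O(s)$ samples, whereas signed factors need $R^{k/2}s$ up to logarithms.

**Theorem 2.** *Let $N\ge3$, $k\ge2$ and $\tau>\omega$. There is a constant $c$ such that, if $s\ge2$, $R^{1/\tau}\ge c\Lambda^3$, $L\ge sR^k$ and $M\ge R^c$, every $(C,Q)$-sampler satisfies*
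$$C=\Omega\big(s^{1/3}(R^{1/\tau}/\Lambda^3)^{k/2}\big)\quad\text{or}\quad Q=\Omega\big(s\,(R^{1/\tau}/\Lambda^3)^{3k/2}\big),$$
*with constants that may also depend on $\tau$.*

*Proof.* The exponent $\omega$ is the same over $\mathbb Q$ and $\mathbb C$ [Bürgisser *et al.*, 1997, Chapter 15]. After clearing denominators, Eq.(3) therefore holds for some fixed size $m_0\ge2$ with $R_0\le m_0^\tau$ terms.

Take the largest Kronecker power of this identity that has at most $R$ terms, and pad it with zero terms. Its size satisfies $m=\Omega(R^{1/\tau})$ and $m\le R$, and its coefficients have magnitude $R^{O(1)}$. For large enough $c$, the triangle instance is thus admissible. Apply Eq.(6). □

Suppose $C$ is bounded by a fixed power of $R$, and $s$ is a sufficiently large power of $R$. Then the second alternative holds for large $R$. The bound $\omega<2.372$ [Alman *et al.*, 2025] gives $Q=\Omega(R^{0.63k}s)$. The recently announced bound $\omega\le9/4$ [OpenAI, 2026] raises the exponent to $2k/3-\epsilon$. Both exceed the exponent $k/2$, which we now show is sufficient for matrices.

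## 4 Box Sampling

### 4.1 Listing Small Boxes

A *box* is a set $I_1\times\cdots\times I_N$ of index tuples, and its size is $V=\prod_n|I_n|$. Once the side lengths are posted, the sites can enumerate a box without further communication. Each reads its own digit of the sample number in mixed radix. It therefore suffices to cover the large entries by a few small boxes.

We run the algorithm for every power of two $\theta$ between $1$ and $RM^N$, with the same resource limits in each run. Only the run with $\theta\le x_{\max}<2\theta$ needs to succeed. For that run,

$$\sum_{\boldsymbol i}|x_{\boldsymbol i}|^k\le S\theta^k,\qquad S=2^ks.\tag{7}$$

Call an entry *large* if $|x_{\boldsymbol i}|\ge\theta$. To *$\eta$-prune* a box, each site privately marks at most $\eta|I_n|$ of its indices, so that every large entry in the box has at least one marked index. A site that would exceed this limit marks nothing, and the pruning fails.

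Set $T=\lceil2N\log_2(2L)\rceil$ and $\eta=1/(4NT^{N-1})$. The size limit $P$ will come from Lemma 4 or Lemma 6.

> **Algorithm 1** Box Sampling
>
> 1. Give every row level zero.
> 2. Repeat $T$ times:
>    - Each site posts its number of rows at each level.
>    - Consider every box formed by choosing one level in each mode. If its size is at most $P$, keep it. Otherwise, $\eta$-prune it.
>    - Raise by one the level of each row marked in this round.
> 3. List the tuples of all kept boxes.

### 4.2 Theoretical Analysis

We give two ways to prune, both assuming Eq.(7). They use the following form of the Cauchy–Schwarz inequality. If $\boldsymbol G$ is positive semidefinite with pseudoinverse $\boldsymbol G^+$, and $\boldsymbol a$ lies in its range, then

$$\langle\boldsymbol a,\boldsymbol b\rangle^2\le(\boldsymbol a^T\boldsymbol G^+\boldsymbol a)(\boldsymbol b^T\boldsymbol G\boldsymbol b).\tag{8}$$

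**Lemma 4.** *A box of size $V\ge S(4R^{N-1}/\eta^N)^{k/2}$ can be $\eta$-pruned with failure probability $\sigma\le1/2$ using $\tilde O(R\log(1/\sigma))$ bits.*

*Proof.* Write $\boldsymbol a^{(n)}_i$ for a row, viewed as a column vector. Site $n\ge2$ forms $\boldsymbol G_n=\sum_{i\in I_n}\boldsymbol a^{(n)}_i\boldsymbol a^{(n)T}_i$ and the leverage scores $b_n(i)=\boldsymbol a^{(n)T}_i\boldsymbol G_n^+\boldsymbol a^{(n)}_i$. The scores sum to at most $R$. The site marks the indices with $b_n(i)>R/(\eta|I_n|)$, of which there are at most $\eta|I_n|$.

For $j\in I_1$, let $y_j$ be the sum of $x_{\boldsymbol i}^2$ over tuples in the box with $i_1=j$. Applying Eq.(8) in modes $2,\dots,N$ gives

$$x_{\boldsymbol i}^2\le y_{i_1}\prod_{n\ge2}b_n(i_n).$$

Hence a large entry with no index marked so far has

$$y_{i_1}\ge\lambda:=\theta^2(\eta/R)^{N-1}V/|I_1|.$$

To estimate the $y_j$, each site $n\ge2$ posts the sum of its rows in $I_n$ with independent random signs. Site 1 substitutes these sums and its row $j$ into Eq.(1), obtaining $Y_j$ with $\mathbb EY_j^2=y_j$. As $Y_j$ has degree $N-1$ in the signs, Bonami's lemma [O'Donnell, 2014] gives $\mathbb EY_j^4\le9^{N-1}y_j^2$. A median of means over $O(\log(L/\sigma))$ repetitions therefore estimates every $y_j$ within a factor of two, with probability at least $1-\sigma$.

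Site 1 marks the indices whose estimates are at least $\lambda/2$. This includes every $j$ with $y_j\ge\lambda$, and only those with $y_j\ge\lambda/4$. By Eq.(7) and the power mean inequality, $\sum_jy_j\le V\theta^2(S/V)^{2/k}$. The number of marks is thus at most

$$4|I_1|(R/\eta)^{N-1}(S/V)^{2/k}\le\eta|I_1|.\qquad\square$$

Lemma 4 loses a factor $R^{k/2}$ for each additional mode. A CP tensor, however, has rank at most $R$ across *every* bipartition of its modes, and $\lceil\log_2N\rceil$ bipartitions separate all of them. Let $x(\boldsymbol a_1,\dots,\boldsymbol a_N)=\sum_r\prod_na_{nr}$, $h=\lceil\log_2N\rceil$ and $p=2^h$.

**Lemma 5.** *Let $\nu$ be a finitely supported distribution on $(\mathbb R^R)^N$, and let $\bar\nu$ be the product of its $N$ marginals. Then*
$$\mathbb E_\nu|x|\le R^{h/2}\,(\mathbb E_{\bar\nu}\,x^p)^{1/p}.$$

*Proof.* Let $(\boldsymbol y,\boldsymbol z)$ be a finitely supported random pair of vectors in $\mathbb R^d$. Let $\boldsymbol z'$ be a copy of $\boldsymbol z$ independent of $\boldsymbol y$. Eq.(8) with $\boldsymbol G=\mathbb E\boldsymbol y\boldsymbol y^T$, followed by Cauchy–Schwarz, gives

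$$(\mathbb E|\langle\boldsymbol y,\boldsymbol z\rangle|)^2\le d\,\mathbb E\langle\boldsymbol y,\boldsymbol z'\rangle^2.\tag{9}$$

Label the modes by distinct $h$-bit strings. Define $\nu_j$ by grouping the modes according to their first $j$ bits and drawing the groups independently, each from its marginal under $\nu$. Then $\nu_0=\nu$ and $\nu_h=\bar\nu$.

Split the modes by bit $j+1$. The product of the two resulting marginals of $\nu_j$ is $\nu_{j+1}$. Across this split, $x$ is an inner product in dimension $R$, so $x^t$ is one in dimension $R^t$. For $t=2^j$, Eq.(9) yields

$$(\mathbb E_{\nu_j}|x|^t)^{1/t}\le\sqrt R\,(\mathbb E_{\nu_{j+1}}|x|^{2t})^{1/(2t)}.$$

Chain these inequalities for $j=0,\dots,h-1$. □

**Lemma 6.** *If $k\ge p$, a box of size $V\ge S(NR^{h/2}/\eta)^k$ can be $\eta$-pruned deterministically using $\tilde O(R^p)$ bits.*

*Proof.* Let $q_n$ be the law of a uniformly chosen row in $I_n$. Site $n$ posts its moment tensor $\mathbb E_{q_n}\boldsymbol a^{\otimes p}$. Let $\mathcal V=\{-M,\dots,M\}^R$. Consider the linear program that maximizes $\mathbb E_\nu|x|$ over distributions $\nu$ on $\mathcal V^N$ whose marginals have the posted moments.

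The product of the $q_n$ is feasible. For any feasible $\nu$, the value $\mathbb E_{\bar\nu}x^p$ depends only on the posted moments, so it equals the average of $x_{\boldsymbol i}^p$ over the box. By Lemma 5, Eq.(7) and $k\ge p$, the optimum is at most $\beta=R^{h/2}\theta(S/V)^{1/k}$.

Linear programming duality gives functions $f_n$, each a constant plus a form of degree $p$, such that

$$|x(\boldsymbol a_1,\dots,\boldsymbol a_N)|\le\sum_nf_n(\boldsymbol a_n)\ \text{ on }\mathcal V^N,\qquad\sum_n\mathbb E_{q_n}f_n\le\beta.$$

Since $\sum_n\min_{\mathcal V}f_n\ge0$, the constants can be redistributed to make every $f_n$ nonnegative on $\mathcal V$. All sites compute the same functions from the board.

Site $n$ marks its rows with $f_n\ge\theta/N$. Every large entry has a marked index, and Markov's inequality bounds each marked fraction by $N\beta/\theta\le\eta$. □

This linear program has exponential size, so Lemma 6 bounds communication only.

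**Theorem 3.** *Let $N\ge2$ and $k\ge2$. There are samplers for signed factors with*

*(a) $C=\tilde O(R)$ and $Q=\tilde O(R^{(N-1)k/2}s)$;*

*(b) $C=\tilde O(R^{2^h})$ and $Q=\tilde O(R^{hk/2}s)$, provided $k\ge2^h$.*

*With probability at least $2/3$, their samples include an exact maximizer.*

*Proof.* Run Algorithm 1 with $P$ equal to the size bound in Lemma 4 for (a), or in Lemma 6 for (b). It processes at most $T^{N+1}=\tilde O(1)$ boxes, which gives both resource bounds. Choose $\sigma$ so that all prunings succeed with any desired constant probability.

Give a row of level $l$ the weight $2^l$. In one round, each level of a mode belongs to at most $T^{N-1}$ boxes. At most a $1/(4N)$ fraction of its rows are therefore raised. The product of the $N$ total weights starts at no more than $L^N$, and grows per round by a factor of at most $(1+\frac1{4N})^N<\sqrt2$.

Suppose a large entry never belongs to a kept box. Then the product of its own $N$ weights at least doubles in every round. This gives $2^T\le L^N2^{T/2}$, contradicting the choice of $T$. The kept boxes thus contain every large entry. □

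## 5 Top Entry Extraction

We finally show that communication at the scale of Theorem 1 reduces the list to a single tuple when $k\ge4$.

We use CountSketch [Charikar *et al.*, 2004] together with the norm sketch of [Alon *et al.*, 1999]. They provide a random $\{0,\pm1\}$ matrix $\boldsymbol\Phi$ with $O(w\log(d/\sigma))$ rows and the following property. For any fixed $\boldsymbol y\in\mathbb R^d$, with probability at least $1-\sigma$, the vector $\boldsymbol\Phi\boldsymbol y$ determines every coordinate of $\boldsymbol y$ within $\|\boldsymbol y\|_2/\sqrt w$, and $\|\boldsymbol y\|_2^2$ within a factor of two.

**Theorem 4.** *Let $k\ge2$. If $N=2$, or if $N\ge3$ and $s\ge R^{k/2+6}$, there is a sampler for signed factors with $Q=1$ and*
$$C=\tilde O\big(R^{\max(1,k/4)}\sqrt s\big).$$

*Proof.* First let $N=2$. The proof of Theorem 3(a) covers the large entries by $\tilde O(1)$ boxes of size at most $P$, where $1\le P/S=\tilde O(R^{k/2})$. Set

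$$w=\big\lceil128\sqrt S\,\max\{1,(P/S)^{1/2-2/k}\}\big\rceil.$$

Process each box as follows. Let $d\le\sqrt P$ be its shorter side, and let $\boldsymbol B$ be the $d\times R$ matrix of rows on that side. Each row $\boldsymbol a$ on the other side defines a vector of entries $\boldsymbol y=\boldsymbol B\boldsymbol a$.

If $d\le w$, post $\boldsymbol B$. The other site then nominates an entry of largest magnitude in the box.

If $d>w$, post $\boldsymbol\Phi\boldsymbol B$ for a fresh shared sketch. The other site obtains $\boldsymbol\Phi\boldsymbol y$ for all its rows. Call a row *resolved* if its estimate of $\|\boldsymbol y\|_2^2$ is at most $\theta^2w/32$. The entries of a resolved row are known within $\theta/4$, and the site nominates the resolved entry of largest estimated magnitude.

An unresolved row has $\|\boldsymbol y\|_2^2>\theta^2w/64$, and hence $\|\boldsymbol y\|_k^k>d^{1-k/2}(\theta^2w/64)^{k/2}$. By Eq.(7), the number of unresolved rows is at most

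$$S\,d^{k/2-1}(64/w)^{k/2}\le d/2.$$

The last inequality holds because $\sqrt S\le d\le\sqrt P$ implies

$$64(2S)^{2/k}d^{1-4/k}\le128\sqrt S\,(d/\sqrt S)^{1-4/k}\le w.$$

Discard the resolved rows, post the number remaining, and repeat. The shorter side at least halves, so $O(\log(2L))$ steps suffice. Choose $\sigma$ small enough for a union bound over all rows, steps and boxes.

A maximizer is eventually resolved or evaluated exactly. The nominee at that step has magnitude at least $x_{\max}-\theta/2\ge x_{\max}/2$. The sites exchange the rows of the $\tilde O(1)$ nominees from all runs and output the best one. The total cost is $\tilde O(Rw)$, as claimed.

Now consider an order $n\ge3$. Each box kept in Theorem 3(a) has a side of length $\tilde O((R^{(n-1)k/2}s)^{1/n})$. The site holding that side posts its rows and their indices. Another site multiplies them coordinatewise with its own rows in the box. This represents the box as a rank-$R$ tensor of order $n-1$ that still satisfies Eq.(7).

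Recurse, with the same $\theta$, until the order is two. Since $N$ is fixed, there are $\tilde O(1)$ calls, whose failure probabilities can all be made small at logarithmic cost. For $s\ge R^{k/2+6}$, each reduction of the order costs

$$\tilde O\big(R^{1+k/2}(s/R^{k/2})^{1/n}\big)\le\tilde O\big(R^{1+k/3}s^{1/3}\big)\le\tilde O\big(R^{k/4}\sqrt s\big).\qquad\square$$

## 6 Conclusion

For samplers that generate coordinates separately after a limited initialization, nonnegativity is essential to the guarantee of Core$^k$. In the range of Theorem 1, signs cost a factor $R^{k/2}$ in samples for matrices, and this is tight up to logarithms. For $k\ge4$, the initialization cost of avoiding that factor is also tight. Tensors pay strictly more, because fast matrix multiplication packs additional cancellation into the same rank.

Two gaps remain. For matrices with $2\le k<4$, we have not determined the trade-off for budgets between $R^{k/4}\sqrt s$ and $R\sqrt s$. For order three with polynomial initialization, the exponent of the sample overhead lies between $3k/(2\omega)$ and $k$. By Theorem 2, lowering it below $3k/4$ would prove that $\omega>2$.

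## References

[Alman and Zhang, 2023] J. Alman and H. Zhang. Generalizations of matrix multiplication can solve the light bulb problem. In *FOCS*, 2023.

[Alman *et al.*, 2025] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou. More asymmetry yields faster matrix multiplication. In *SODA*, 2025.

[Alon, 2009] N. Alon. Perturbed identity matrices have high rank: Proof and applications. *Combinatorics, Probability and Computing*, 2009.

[Alon *et al.*, 1999] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.

[Andoni and Razenshteyn, 2016] A. Andoni and I. Razenshteyn. Tight lower bounds for data-dependent locality-sensitive hashing. In *SoCG*, 2016.

[Ballard *et al.*, 2015] G. Ballard, T. G. Kolda, A. Pinar, and C. Seshadhri. Diamond sampling for approximate maximum all-pairs dot-product (MAD) search. In *ICDM*, 2015.

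[Bar-Yossef *et al.*, 2004] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.

[Bürgisser *et al.*, 1997] P. Bürgisser, M. Clausen, and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

[Charikar *et al.*, 2004] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *Theoretical Computer Science*, 2004.

[Clarkson, 1995] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 1995.

[Cohen and Peng, 2015] M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In *STOC*, 2015.

[Dagan and Shamir, 2018] Y. Dagan and O. Shamir. Detecting correlations with little memory and communication. In *COLT*, 2018.

[Dubiner, 2010] M. Dubiner. Bucketing coding and information theory for the statistical high-dimensional nearest-neighbor problem. *IEEE Transactions on Information Theory*, 2010.

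[Larsen and Kolda, 2022] B. W. Larsen and T. G. Kolda. Practical leverage-based sampling for low-rank tensor decomposition. *SIAM Journal on Matrix Analysis and Applications*, 2022.

[Lu *et al.*, 2017] Z. Lu, Y. Hu, and B. Zeng. Sampling for approximate maximum search in factorized tensor. In *IJCAI*, 2017.

[O'Donnell, 2014] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[OpenAI, 2026] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

[Pagh, 2013] R. Pagh. Compressed matrix multiplication. *ACM Transactions on Computation Theory*, 2013.

[Sidiropoulos *et al.*, 2022] N. D. Sidiropoulos, P. Karakasis, and A. Konar. Minimizing low-rank models of high-order tensors: Hardness, span, tight relaxation, and applications. arXiv:2210.11413, 2022.

[Valiant, 2015] G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *JACM*, 2015.

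[Woodruff and Zhang, 2018] D. P. Woodruff and Q. Zhang. Distributed statistical estimation of matrix products with applications. In *PODS*, 2018.
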